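# A Sharp Tradeoff Between Detection and Estimation in Adaptive Search for Sparse Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive search improves the estimation of sparse targets by withdrawing energy from cells that appear empty. We determine how much of this improvement is compatible with a prescribed receiver operating characteristic (ROC). We assume independent cells, static positive amplitudes, Gaussian noise, and a total energy constraint. Policies may use arbitrary beams and any finite number of stages. If a policy detects at least as well as exhaustive search at all false alarm rates up to $\alpha_0<1$, then its gain in the cost of Bashan, Raich, and Hero is at most $[1-(1-p)c(\alpha_0)]/p$, where $p$ is the sparsity and $c$ is an explicit function. This bound holds for every amplitude law and every signal-to-noise ratio. It equals the supremum of the gain over amplitude laws, scene sizes, and policies. For $\alpha_0=0.3$ and $p=0.01$ it lies 4.5 dB below the oracle gain. More generally, we show that the energy price of a monotone ROC specification is the Dirichlet integral of an explicit concave function.

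**Index Terms**—Adaptive sensing, energy allocation, lower bounds, receiver operating characteristic, sparse signals.

## I. INTRODUCTION

This paper concerns a search in which one energy budget must serve two tasks: locating the cells that contain targets, and estimating the contents of those cells. A surveillance radar, for instance, must characterize the objects it finds while meeting a detection requirement over the whole scene. The detection threshold is often set after the data are collected, so the requirement covers a range of false alarm rates. We ask how much estimation gain such a requirement leaves available.

Bashan, Raich, and Hero [1] introduced a convex cost for this problem and a two-stage adaptive resource allocation policy (ARAP). They report two benefits over exhaustive search. First, at high signal-to-noise ratio (SNR) and for large scenes, the gain in cost approaches the oracle value $1/p$, where $p$ is the fraction of occupied cells. Second, in their simulations the detection probability improves at false alarm rates below about 30%. Wei and Hero extended the policy to more stages [2] and proved guarantees on the two-stage gain [3]. In these works the only ceiling on the gain is that of the oracle, which takes no account of detection.

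Converse results for adaptive sensing include those of Castro [5], which complement distilled sensing [4], and those of Arias-Castro, Candès, and Davenport [6]. They identify the signal strength below which a given error measure cannot be small. Here we compare a policy with exhaustive search along a whole segment of the ROC, at any signal strength.

Related comparisons appear in sequential analysis. Doerks, Ekström, and Wang [7] bound the saving of a sequential test over a fixed sample at one operating point, for two known drifts. Brown, Cohen, and Strawderman [8] study the admissibility of a single fixed-sample test. Closest to our question, Morris and Strack [9] express the expected sampling time needed to produce a given distribution of posteriors through Kullback–Leibler divergences, again for two known drifts. This prices an ROC when the target amplitude is known. However, when the amplitude is random, the rate at which evidence accumulates depends on the data, and that identity no longer applies.

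We make two main contributions.

1. We assign an explicit price $C(\kappa)$ to each nonincreasing profile $\kappa$ of required detection gains. For every law of positive amplitudes, a policy that meets the profile must spend on an empty cell, on average, at least $C(\kappa)$ times the exhaustive allocation. Its estimation gain $G$ therefore satisfies
$$pG+(1-p)C(\kappa)\le 1 .$$
2. We construct amplitude laws and policies that approach equality for large scenes. This holds when $\kappa$ vanishes at false alarm rates near one and $p\sup\kappa+(1-p)C(\kappa)<1$.

The lower bound uses a monotonicity property due to Ekström and Vaicenavicius [10], and an exchange argument in the spirit of Root [11] and Rost [12]. The step that produces the sharp constant is a comparison between Gaussian ROC curves (Lemma 3), which shows that vanishingly weak targets are the extreme case. The construction combines Skorokhod's embedding with the weak-signal expansion used for locally most powerful sequential tests [13].

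As an example, let $p=0.01$. A policy that matches exhaustive search at all false alarm rates up to 30% gains at most 15.46 dB, against 20 dB for the oracle, and no smaller bound holds for all amplitude laws. Thus no policy has both of the benefits reported in [1] at the same SNR.

Section II states the model. Section III proves the bounds, and Section IV gives the matching policy. Section V applies the results to the comparison made in [1]. Section VI concludes. One lemma is proved in the Appendix.

## II. PROBLEM FORMULATION

There are $Q$ cells. Cell $i$ has content $\xi_i=\theta_iI_i$, where $I_i$ is Bernoulli with parameter $p\in(0,1)$ and $\theta_i$ has law $\pi$ on $(0,\infty)$. All these variables are independent. No moment assumption is made on $\pi$.

A *policy* takes a bounded number of measurements
$$y_n=\sum_{i=1}^Q h_{n,i}\,\xi_i+N_n, \tag{1}$$
where the $N_n$ are independent standard Gaussian variables. The weights $h_{n,i}$ may depend on earlier measurements and on a random seed. Cell $i$ receives energy $\Lambda(i)=\sum_n h_{n,i}^2$, and we require
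$$\sum_{i=1}^Q\Lambda(i)\le Qr \tag{2}$$
on every realization. Measurements with one nonzero weight give the model of [1, eq. (44)]. Exhaustive search measures each cell separately with energy $r$.

Let $\Lambda$ be the energy of a cell chosen uniformly at random. We write $P_0,E_0$ and $P_1,E_1$ for probability and expectation given that this cell is empty or occupied, respectively.

The cost of [1], with its weight $\nu$ equal to one, is $J=\sum_i I_i/\Lambda(i)$, with $0/0=0$. The *estimation gain* is the expected cost of exhaustive search divided by that of the policy:
$$G=\frac{1}{r\,E_1[1/\Lambda]}. \tag{3}$$

**Lemma 1:** Every policy satisfies
$$pG+(1-p)\frac{E_0\Lambda}{r}\;\le\; p\frac{E_1\Lambda}{r}+(1-p)\frac{E_0\Lambda}{r}\;\le\;1. \tag{4}$$

*Proof:* Jensen's inequality gives $G\le E_1\Lambda/r$. The second inequality is the expectation of (2). ∎

*1) Discussion:* Discarding $E_0\Lambda$ in (4) gives the oracle bound $G\le1/p$. To improve on it, we need to know how much energy a detection requirement forces into the empty cells.

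### A. Detection Specifications

A detector labels every cell as occupied or empty, using all the data and possibly randomization. As in [1], its false alarm and detection probabilities are averaged over the cells. The ROC $\beta(\alpha)$ of a policy is the supremum of the detection probability over detectors with false alarm probability at most $\alpha$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Since amplitudes are positive, the optimal detector after an exhaustive search thresholds each measurement. With energy $t$ per cell, its exact ROC is
$$\beta_t(\alpha)=\int\Phi(\theta\sqrt t-z_\alpha)\,\pi(d\theta). \tag{5}$$

We measure detection performance in units of energy. A policy has detection gain at least $\kappa(\alpha)$ at false alarm rate $\alpha$ if
$$\beta(\alpha)\ge\beta_{\kappa(\alpha)r}(\alpha). \tag{6}$$

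A *specification* is a bounded nonincreasing function $\kappa:(0,1)\to[0,\infty)$ that is not identically zero. Write $\bar\kappa=\sup\kappa$. A policy *meets* $\kappa$ if (6) holds for all $\alpha\in(0,1)$. For example, $\kappa=\mathbf 1_{(0,0.3]}$ asks the policy to match exhaustive search at false alarm rates up to 30%.

We also allow very small false alarm rates to be exempted. Suppose $0<\alpha_1\le1/2$ and $\kappa$ is constant on $(0,\alpha_1]$. A policy *meets $\kappa$ above $\alpha_1$* if (6) holds for all $\alpha\in[\alpha_1,1)$.

### B. The Price of a Specification

Set
$$\gamma(\alpha)=\sqrt{\kappa(\alpha)}\,\varphi(z_\alpha),\qquad \gamma(0)=\gamma(1)=0,$$
and let $\Gamma$ be the least concave majorant of $\gamma$ on $[0,1]$. The function $\varphi(z_\alpha)$ is concave, since its derivative is $z_\alpha$. Hence $0\le\Gamma(\alpha)\le\sqrt{\bar\kappa}\,\varphi(z_\alpha)$. It follows that $\Gamma$ is continuous and vanishes at both endpoints. Because $\kappa$ is not identically zero, $\Gamma$ is positive on $(0,1)$. Define
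$$C(\kappa)=\int_0^1\Gamma'(\alpha)^2\,d\alpha. \tag{7}$$
This number does not involve $p$, $r$, or $\pi$.

Let $Y=\Gamma'(U)$, with $U$ uniform on $(0,1)$. Then $EY=0$ and $EY^2=C(\kappa)$. Moreover,
$$v(x):=E(Y-x)^+=\max_{0\le\alpha\le1}[\Gamma(\alpha)-x\alpha]=\sup_{0\le\alpha\le1}[\gamma(\alpha)-x\alpha]. \tag{8}$$

## III. BOUNDS FOR ARBITRARY POLICIES

### A. Energy Implied by an ROC

Let $X_t$ be a standard Brownian motion under $P_0$, and a Brownian motion with drift $\theta\sim\pi$ under $P_1$. Observing $X_t$ is equivalent to measuring one cell with energy $t$. The likelihood ratio at $X_t=x$ is
$$L(t,x)=\int e^{\theta x-\theta^2t/2}\,\pi(d\theta).$$

To a point $(t,x)$ with $t>0$ we associate
$$\alpha=\bar\Phi(x/\sqrt t),\qquad k=L(t,x).$$
Then $k$ is the slope of $\beta_t$ at $\alpha$. Let $D$ be the set of points at which the ROC of the policy reaches this tangent line, that is,
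$$\sup_{0<\alpha'<1}[\beta(\alpha')-k\alpha']\ \ge\ \beta_t(\alpha)-k\alpha. \tag{9}$$

**Lemma 2:** For every $\pi$ on $(0,\infty)$ and every policy,
$$E_j\Lambda\ \ge\ \int_0^\infty P_j\{(t,X_t)\in D\}\,dt,\qquad j=0,1. \tag{10}$$

The proof is in the Appendix. Its first consequence needs no monotonicity of the requirement.

**Theorem 1:** Let $\kappa\ge0$ be any measurable function such that (6) holds on $(0,1)$. Then
$$E_0\Lambda\ge r\int_0^1\kappa(\alpha)\,d\alpha. \tag{11}$$

*Proof:* If $t\le r\kappa(\alpha)$, then $\beta(\alpha)\ge\beta_t(\alpha)$, so (9) holds with $\alpha'=\alpha$. Under $P_0$ the variable $\bar\Phi(X_t/\sqrt t)$ is uniform. The integrand in (10) is therefore at least the Lebesgue measure of $\{\alpha:r\kappa(\alpha)\ge t\}$. Integrating over $t$ gives (11). ∎

### B. The Sharp Bound

Theorem 1 uses only the choice $\alpha'=\alpha$ in (9). Other choices give conditions that depend on $\pi$. The next lemma removes this dependence when $\alpha'<\alpha$: a condition that holds to first order for weak targets holds at every amplitude.

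**Lemma 3:** Let $z<z'$ and $\Delta=\Phi(z')-\Phi(z)$. If
$$s\,\varphi(z')\ge\varphi(z)-z\Delta, \tag{12}$$
then for every $\theta\ge0$,
$$\Phi(s\theta-z')\ge\Phi(\theta-z)-\Delta\,e^{\theta z-\theta^2/2}. \tag{13}$$

*Proof:* The left side of (13) is nondecreasing in $s$, so we may assume equality in (12). Since
$$\varphi(z)-\varphi(z')=\int_z^{z'}y\varphi(y)\,dy>z\Delta,$$
we have $s>1$. For all real $\theta$ define
$$f(\theta)=\Phi(s\theta-z')-\Phi(\theta-z)+\Delta\frac{\varphi(\theta-z)}{\varphi(z)}.$$
We must show that $f\ge0$ on $[0,\infty)$. We have $f(-\infty)=f(0)=f(+\infty)=0$, and equality in (12) gives $f'(0)=0$. Also
$$\chi(\theta):=\frac{f'(\theta)}{\varphi(\theta-z)}
=s\frac{\varphi(s\theta-z')}{\varphi(\theta-z)}-1-\frac{\Delta}{\varphi(z)}(\theta-z).$$

Because $s>1$, the first term is a positive multiple of a Gaussian density in $\theta$. The derivative of such a function takes each positive value at most twice. Thus $\chi'$ has at most two zeros, and $f'$ has at most three.

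By Rolle's theorem, $f'$ has a zero in $(-\infty,0)$ and a zero in $(0,\infty)$, in addition to its zero at the origin. It therefore has exactly one positive zero. Consequently $f$ has no positive zero, since such a zero would force two positive zeros of $f'$.

Finally, $\chi(\theta)\to-\infty$ as $\theta\to\infty$, so $f$ eventually decreases to its limit $0$. Hence $f>0$ on $(0,\infty)$. ∎

**Theorem 2:** Let $p$, $r$, $Q$, and the law $\pi$ on $(0,\infty)$ be arbitrary, and let $\kappa$ be a specification.

(a) If a policy meets $\kappa$, then $E_0\Lambda\ge rC(\kappa)$ and $E_1\Lambda\ge rC(\kappa)$. Consequently,
$$C(\kappa)\le1\qquad\text{and}\qquad pG+(1-p)C(\kappa)\le1. \tag{14}$$

(b) If a policy meets $\kappa$ above $\alpha_1$, then
$$pG+(1-p)\,[C(\kappa)-\bar\kappa\alpha_1]\le1. \tag{15}$$

*Proof:* Rescaling the amplitudes, we take $r=1$. In case (a), put $\alpha_1=0$. Define
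$$u_t(x)=E_0(X_t-x)^+=\max_\alpha\,[\sqrt t\,\varphi(z_\alpha)-x\alpha].$$
For $t>0$ the maximum is attained at $z_\alpha=x/\sqrt t$. Consider the region
$$R=\{(t,x):t>0,\ u_t(x)<v(x)\},$$
which does not depend on $\pi$.

*Time spent in $R$.* The density of $X_t$ at $x$ under $P_0$ equals $2\,\partial_tu_t(x)$. As $t$ runs over $(0,\infty)$, $u_t(x)$ increases from $(-x)^+$ to infinity. Therefore
$$\int_0^\infty P_0\{(t,X_t)\in R\}\,dt=2\int_{-\infty}^{\infty}[v(x)-(-x)^+]\,dx=EY^2=C(\kappa). \tag{16}$$
The second equality uses $EY=0$, which gives $v(x)+x=E(x-Y)^+$.

*Comparison of $R$ with $D$.* Fix $(t,x)\in R$, and put $z=x/\sqrt t$ and $\alpha=\bar\Phi(z)$. By (8) there is an $\alpha'$ such that
$$s\,\varphi(z')-x\alpha'>u_t(x),\qquad\text{where } s=\sqrt{\kappa(\alpha')},\quad z'=z_{\alpha'}. \tag{17}$$
Here $\alpha'\in(0,1)$, because $u_t(x)\ge(-x)^+$ excludes the endpoints. Since $u_t(x)\ge\sqrt t\,\varphi(z')-x\alpha'$, we obtain
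$$t<s^2\le\bar\kappa. \tag{18}$$

We claim that $(t,x)\in D$ whenever $\alpha\ge\alpha_1$.

First, we may assume $\alpha'\ge\alpha_1$. Indeed, suppose $\alpha'<\alpha_1$. Then $s^2=\kappa(\alpha_1)$. Also $x\le z_{\alpha_1}\sqrt t\le sz_{\alpha_1}$, because $z_{\alpha_1}\ge0$. The function $y\mapsto s\varphi(y)-x\bar\Phi(y)$ has derivative $(x-sy)\varphi(y)$, so it is nonincreasing for $y\ge z_{\alpha_1}$. Thus (17) remains true with $\alpha_1$ in place of $\alpha'$.

If $\alpha\le\alpha'$, then $\kappa(\alpha)\ge s^2>t$. Hence $\beta(\alpha)\ge\beta_t(\alpha)$, and (9) holds.

If $\alpha>\alpha'$, put $\Delta=\alpha-\alpha'$. Then (17) reads
$$(s/\sqrt t)\,\varphi(z')>\varphi(z)-z\Delta.$$
Apply Lemma 3 with $s/\sqrt t$ and $\theta\sqrt t$ in place of $s$ and $\theta$. This gives
$$\Phi(s\theta-z')\ge\Phi(\theta\sqrt t-z)-\Delta\,e^{\theta x-\theta^2t/2}\qquad(\theta>0).$$
Integrating against $\pi$ and using (6) at $\alpha'$,
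$$\beta(\alpha')\ge\beta_{\kappa(\alpha')}(\alpha')\ge\beta_t(\alpha)-L(t,x)(\alpha-\alpha').$$
This implies (9), and the claim is proved.

*Empty cells.* By (18), the points of $R$ with $\alpha<\alpha_1$ contribute at most $\bar\kappa\alpha_1$ to (16). Lemma 2 therefore gives
$$E_0\Lambda\ge C(\kappa)-\bar\kappa\alpha_1.$$
With Lemma 1, this proves (15) and the second inequality in (14).

*Occupied cells.* In case (a) we have shown that $R\subseteq D$. We now check that $(t,x)\in R$ and $x'>x$ imply $(t,x')\in R$. Keep the notation of (17).

If $x'\ge sz'$, then $\kappa(\bar\Phi(x'/s))\ge s^2$. So (8) gives $v(x')\ge u_{s^2}(x')>u_t(x')$.

If $x<x'<sz'$, consider the concave function $y\mapsto s\varphi(z')-y\alpha'-u_t(y)$. It is positive at $x$ by (17). At $sz'$ it equals $u_{s^2}(sz')-u_t(sz')>0$. It is therefore positive at $x'$, and again $v(x')>u_t(x')$.

Since $X_t$ is stochastically larger under $P_1$ than under $P_0$, (10) and (16) give $E_1\Lambda\ge C(\kappa)$. The budget inequality in (4) then yields $C(\kappa)\le1$. ∎

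## IV. SEARCH POLICY

### A. Attainability

**Theorem 3:** Fix $p\in(0,1)$ and $r>0$. Let $\kappa$ be a specification that vanishes on $(\alpha_0,1)$ for some $\alpha_0<1$. In each case below there is a law $\pi$ on $(0,\infty)$ such that, for all large $Q$, some policy has the stated properties.

(a) If $g\ge\bar\kappa$ and $pg+(1-p)C(\kappa)<1$, the policy meets $\kappa$ and has $G\ge g$.

(b) Let $0<\alpha_1\le1/2$, with $\kappa$ constant on $(0,\alpha_1]$. If $g>0$ and $pg+(1-p)C(\kappa)<1$, the policy meets $\kappa$ above $\alpha_1$ and has $G\ge g$.

(c) If $C(\kappa)<1$, the policy meets $\kappa$.

The policy treats the cells one at a time. A *cell rule* is a procedure that measures a single cell, using a bounded number of measurements and bounded total energy. The next lemma converts a bound on its mean energy into the constraint (2).

**Lemma 4:** Let a cell rule have mean energy $m$ under the prior. Let $\lambda>0$ satisfy $m+\lambda<r$, and let $\varepsilon>0$. For all large $Q$ there is a policy that first measures each cell with energy $\lambda$, and then applies the rule to each cell with probability at least $1-\varepsilon$. Whether the rule is applied to a cell is independent of that cell's content and noise.

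*Proof:* After the first pass, visit the cells in order. Start the rule on a cell only if the remaining energy covers the rule's maximum consumption. This decision depends only on earlier cells, and (2) always holds. The energies that the rule would use on the $Q$ cells are independent and identically distributed, with mean $m<r-\lambda$. By the law of large numbers, the rule is applied to all cells with probability tending to one. ∎

We also use Skorokhod's embedding [14, Sec. 8.1]. For every centered law with finite variance, there is a random bounded interval containing $0$, independent of a standard Brownian motion, with the following properties. The position of the motion when it first reaches an endpoint has the given law, and the mean time to do so equals the variance.

Take $r=1$. For $\delta>0$, let $\tau_0$ be this exit time for the law of $(1+\delta)Y$. The rule below has positive parameters $\delta,b,g',K$.

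---

**Algorithm 1:** Rule for a cell with content $\xi$

*Step 1:* Measure $y_1=\sqrt\delta\,\xi+N_1$.

*Step 2:* If $y_1>b$, measure $y_2=\sqrt{g'}\,\xi+N_2$.

*Step 3:* Using fresh measurements, follow a Brownian motion $X$ with drift $\xi$ until time $\rho=\min(\tau_0,K)$.

---

Step 3 is carried out by measurements of energy $\delta$, which give $X$ on a grid. The path between grid points is filled in with simulated Brownian bridges, whose law does not depend on $\xi$. This takes a bounded number of measurements and energy at most $\rho+\delta$.

The amplitude law will be
$$\pi=q\,(\text{point mass at }\eta)+(1-q)\,(\text{exponential law with mean }M), \tag{19}$$
where $0<\eta\le1\le M$. We call the two components *weak* and *strong*, and write $P_{\rm w}$ and $P_{\rm s}$ for the corresponding probabilities. Step 3 serves the weak targets, which decide the ROC comparison at moderate false alarm rates. Step 2 serves the strong targets, which determine $G$.

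### B. Proof of Theorem 3

We treat (a) and (b) together. Choose $g'>g$, $\delta>0$, and $b>0$ such that
$$pg'+(1-p)(1+\delta)^2C(\kappa)+g'\bar\Phi(b)+4\delta<1. \tag{20}$$
The remaining constants are chosen in the order $\alpha_2,K,\eta,\omega,\zeta,q,M,\varepsilon,Q$.

*1) Small false alarm rates.* For $\alpha\le\bar\Phi(b)/2$, define $w_\alpha$ by $\bar\Phi(b)\bar\Phi(w_\alpha)=\alpha$. Then $0\le w_\alpha\le z_\alpha$, and $w_\alpha/z_\alpha\to1$ as $\alpha\to0$. The event
$$F_\alpha=\{y_1>b,\ y_2>w_\alpha\}$$
has probability $\alpha$ in an empty cell.

This event occurs whenever the amplitude exceeds $(b+|N_1|)/\sqrt\delta+(z_\alpha+|N_2|)/\sqrt{g'}$. The exponential tail and Jensen's inequality give
$$P_{\rm s}(F_\alpha)\ge\exp\Big\{-\frac1M\Big(\frac{z_\alpha}{\sqrt{g'}}+B\Big)\Big\},
\qquad B=\frac{b+1}{\sqrt\delta}+\frac1{\sqrt{g'}}. \tag{21}$$
Since $P_{\rm s}(\theta>y)\le e^{-y/M}$ for all real $y$, exhaustive search with energy $\bar\kappa$ detects a strong target with probability at most
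$$E\exp\Big\{-\frac{z_\alpha-N_1}{M\sqrt{\bar\kappa}}\Big\}\le\exp\Big\{-\frac1M\Big(\frac{z_\alpha}{\sqrt{\bar\kappa}}-\frac1{2\bar\kappa}\Big)\Big\}. \tag{22}$$

For weak targets we use the bounds
$$\bar\Phi(z)\,e^{yz-y^2/2}\le\bar\Phi(z-y)\le\bar\Phi(z)\,e^{y(z+1)}\qquad(y,z\ge0).$$
The first follows from the Gaussian likelihood ratio. The second follows from log-concavity of $\bar\Phi$ and $\varphi(z)/\bar\Phi(z)\le z+1$. As $\eta\le1$, they give
$$P_{\rm w}(F_\alpha)\ge\alpha\,e^{\eta(\sqrt{g'}w_\alpha-g'/2)},\qquad
\Phi(\eta\sqrt{\bar\kappa}-z_\alpha)\le\alpha\,e^{\eta\sqrt{\bar\kappa}(z_\alpha+1)}. \tag{23}$$

In case (a) we have $g'>\bar\kappa$. Hence there is a positive $\alpha_2\le\min(\alpha_0,\bar\Phi(b)/2)$ such that, for all $\alpha\le\alpha_2$,
$$\frac{z_\alpha}{\sqrt{\bar\kappa}}-\frac{z_\alpha}{\sqrt{g'}}-B-\frac1{2\bar\kappa}\ge1,
\qquad \sqrt{g'}w_\alpha-\frac{g'}2-\sqrt{\bar\kappa}(z_\alpha+1)\ge1.$$
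This $\alpha_2$ does not depend on $\eta$, $q$, or $M$. By (21)–(23),
$$P_1(F_\alpha)\ge\min(e^{\eta},e^{1/M})\,\beta_{\kappa(\alpha)}(\alpha)\qquad(0<\alpha\le\alpha_2). \tag{24}$$
In case (b) we set $\alpha_2=\alpha_1$ and do not need (24).

*2) False alarm rates in $[\alpha_2,\alpha_0]$.* Let $A_\alpha$ be the event that $X_\rho$ lies in the upper $\alpha$-tail of its empty-cell law. Ties are broken by one independent uniform variable, so these events are nested and $P_0(A_\alpha)=\alpha$.

The quantity $E_0[X_\rho;A_\alpha]$ is the maximum of $E_0[X_\rho;A]$ over events of probability $\alpha$. The corresponding maximum for $X_{\tau_0}$ is $(1+\delta)\Gamma(\alpha)$. Furthermore,
$$E_0(X_{\tau_0}-X_\rho)^2=E_0(\tau_0-\rho)\to0\qquad(K\to\infty).$$
Since $\Gamma$ has a positive minimum on $[\alpha_2,\alpha_0]$, we can fix $K$ such that
$$E_0[X_\rho;A_\alpha]\ge(1+\delta/2)\,\Gamma(\alpha)\qquad(\alpha_2\le\alpha\le\alpha_0).$$

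Now $\rho\le K$, and $\max_{t\le K}|X_t|$ has all exponential moments. Therefore, uniformly in $\alpha$ as $\eta\to0$,
$$P_{\rm w}(A_\alpha)=E_0[e^{\eta X_\rho-\eta^2\rho/2};A_\alpha]=\alpha+\eta E_0[X_\rho;A_\alpha]+O(\eta^2).$$
By Taylor's theorem, also uniformly in $\alpha$,
$$\Phi(\eta\sqrt{\kappa(\alpha)}-z_\alpha)=\alpha+\eta\gamma(\alpha)+O(\eta^2).$$
Because $\gamma\le\Gamma$, for every sufficiently small $\eta$ there is an $\omega>0$ with
$$P_{\rm w}(A_\alpha)\ge\Phi(\eta\sqrt{\kappa(\alpha)}-z_\alpha)+2\omega\qquad(\alpha_2\le\alpha\le\alpha_0). \tag{25}$$

Fix such $\eta$ and $\omega$. By absolute continuity, there is a positive $\zeta<\min(\alpha_2,\bar\Phi(b)/2)$ such that $P_{\rm w}(A_\alpha\setminus A_{\alpha-\zeta})\le\omega$ throughout this range. Declare a target on the event $A_{\alpha-\zeta}\cup F_\zeta$. The false alarm probability is at most $\alpha$, and the detection probability is at least
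$$\beta_{\kappa(\alpha)}(\alpha)+q\omega-[1-P_{\rm s}(F_\zeta)]. \tag{26}$$

*3) Energy and gain.* Choose $q\in(0,1)$ so small that
$$qK\le\delta/2,\qquad \frac1{g'}+\frac{3q}{\delta}\le\frac1g.$$
As $M\to\infty$, we have $P_{\rm s}(F_\zeta)\to1$ by (21). Also $E_{\rm s}\rho\to0$, because the drift tends to infinity in probability and $\rho\le K$. Fix $M$ such that
$$1-P_{\rm s}(F_\zeta)\le\min(q,\,q\omega/2),\qquad E_{\rm s}\rho\le\delta/2.$$

The mean energies of the three steps are at most
$$\delta,\qquad pg'+g'\bar\Phi(b),\qquad (1-p)(1+\delta)^2C(\kappa)+2\delta,$$
respectively. By (20), Lemma 4 applies with $\lambda=\delta$. Take $\varepsilon>0$ such that
$$\varepsilon\le\min(q,\,q\omega/2),\qquad(1-\varepsilon)\min(e^\eta,e^{1/M})\ge1.$$

Label as empty any cell to which the rule is not applied. This does not increase the false alarm probability, and it multiplies the detection probability by at least $1-\varepsilon$. Thus (26) gives (6) on $[\alpha_2,\alpha_0]$. In case (a), (24) gives (6) on $(0,\alpha_2]$. For $\alpha>\alpha_0$, condition (6) is $\beta(\alpha)\ge\alpha$, which random guessing achieves.

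Every cell receives energy at least $\delta$. An occupied cell receives at least $g'$ unless it is weak, or is strong with $y_1\le b$, or is skipped. Each of these events has probability at most $q$. Hence
$$E_1[1/\Lambda]\le 1/g'+3q/\delta\le1/g,$$
which proves (a) and (b).

*4) Case (c).* Take $q=1$ and $g'=\bar\kappa+1$. Choose $\delta$ and $b$ such that
$$(1+\delta)^2C(\kappa)+g'\bar\Phi(b)+4\delta<1,$$
and choose $\alpha_2$ and $K$ as in case (a). The mean energy of the rule in an empty cell is then less than $1-2\delta$. The energy is bounded, so as $\eta\to0$ its mean in an occupied cell tends to its mean in an empty cell. Lemma 4 therefore applies with $\lambda=\delta$ for small $\eta$. The tests $F_\alpha$ and $A_\alpha$ satisfy (24) and (25), and these margins absorb a sufficiently small $\varepsilon$. ∎

## V. COMPARISON WITH EXHAUSTIVE SEARCH

### A. Matching Exhaustive Search up to a Given False Alarm Rate

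Let $\kappa=\kappa_0\mathbf 1_{(0,\alpha_0]}$, with $\kappa_0>0$ and $0<\alpha_0<1$. Then $\Gamma(\alpha)=\sqrt{\kappa_0}\,\varphi(z_\alpha)$ up to $\alpha_0$, and $\Gamma$ is linear from there to the point $(1,0)$. By (7), $C(\kappa)=\kappa_0c(\alpha_0)$, where
$$c(\alpha_0)=\alpha_0+z_{\alpha_0}\varphi(z_{\alpha_0})+\frac{\varphi(z_{\alpha_0})^2}{1-\alpha_0}. \tag{27}$$
This is the variance of a standard Gaussian variable after its values below $z_{\alpha_0}$ are replaced by their conditional mean. In particular, $c(\alpha_0)<1$.

**Corollary 1:** Fix $p$, $r$, and $\alpha_0\in(0,1)$. Take suprema over all laws $\pi$ on $(0,\infty)$, all $Q$, and all policies.

(a) Among policies that match exhaustive search on $(0,\alpha_0]$,
$$\sup G=\frac{1-(1-p)c(\alpha_0)}{p}. \tag{28}$$

(b) The supremum of the detection gains $\kappa_0$ that can be maintained throughout $(0,\alpha_0]$ is $1/c(\alpha_0)$.

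*Proof:* Theorem 2(a) gives both upper bounds. The right side of (28) exceeds $1$, so Theorem 3(a) applies to values of $g$ just below it. Theorem 3(c) gives the lower bound in (b). ∎

**TABLE I.** The limits in Corollary 1

| $\alpha_0$ | $c(\alpha_0)$ | Estimation gain (28), $p=0.01$ | Detection gain $1/c(\alpha_0)$, any $p$ |
|---|---|---|---|
| 0.01 | 0.073 | 19.68 dB | 11.38 dB |
| 0.1 | 0.359 | 18.09 dB | 4.45 dB |
| 0.3 | 0.655 | 15.46 dB | 1.84 dB |
| 0.5 | 0.818 | 12.78 dB | 0.87 dB |
| 0.9 | 0.983 | 4.27 dB | 0.07 dB |

At the 30% crossover observed in [1], an empty cell must receive on average at least 65.5% of its exhaustive allocation. This is not caused by the requirement at extremely small false alarm rates. By Theorem 2(b), exempting the rates below $10^{-6}$ changes the constant by at most $10^{-6}$.

Theorem 1 gives a complementary statement. For any policy, (4) and (11) show that the set of rates at which it matches exhaustive search has Lebesgue measure at most $(1-pG)/(1-p)$. This measure tends to zero along any sequence of policies whose gain approaches $1/p$. These conclusions are consistent with simulations at moderate SNR, where the gain is far below $1/p$.

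### B. Amplitudes Bounded Away from Zero

The law (19) contains very weak targets. For a fixed law without them, the tradeoff at high SNR is more severe.

**Theorem 4:** Fix $p$, a specification $\kappa$, and a law $\pi$ whose support has minimum $\mu>0$.

(a) Along any sequence of policies that meet $\kappa$, with $r\to\infty$,
$$\limsup\ pG\le1-(1-p)\bar\kappa.$$

(b) If $g\ge\bar\kappa$ and $pg+(1-p)\bar\kappa<1$, then for large $r$ and $Q$ some policy meets $\kappa$ and has $G\ge g$.

*Proof:* For fixed $\alpha$ and any $\epsilon>0$, (5) gives
$$\pi([\mu,\mu+\epsilon])\,\Phi(z_\alpha-(\mu+\epsilon)\sqrt t)\le1-\beta_t(\alpha)\le\Phi(z_\alpha-\mu\sqrt t).$$
Hence $-t^{-1}\ln[1-\beta_t(\alpha)]\to\mu^2/2$ as $t\to\infty$.

Let $0<\kappa'<\bar\kappa$, and take $\alpha'<1/2$ so small that $\kappa(\alpha')>\kappa'$. For large $r$ and all $\alpha\in[\alpha',1-\alpha']$,
$$\beta(\alpha)\ge\beta_{\kappa(\alpha')r}(\alpha')\ge\beta_{\kappa'r}(1-\alpha')\ge\beta_{\kappa'r}(\alpha).$$
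Theorem 1 gives $E_0\Lambda\ge\kappa'(1-2\alpha')r$. Apply (4), and let $\alpha'\to0$ and $\kappa'\to\bar\kappa$. This proves (a).

For (b), choose $g'>g$ and $\delta>0$ with $pg'+(1-p)\bar\kappa+\delta<1$. Use Lemma 4 with $\lambda=\bar\kappa r$, so that the first pass alone meets $\kappa$. The cell rule takes one measurement of energy $\delta r$. If the result exceeds $\mu\sqrt{\delta r}/2$, it spends a further $(g'-\bar\kappa)r$.

Both error probabilities of this threshold tend to zero as $r\to\infty$. The mean energy of the rule is thus $[\delta+p(g'-\bar\kappa)+o(1)]r$, and the lemma applies. Finally,
$$rE_1[1/\Lambda]\le1/g'+(\varepsilon+o(1))/\bar\kappa,$$
which is at most $1/g$ for small $\varepsilon$ and large $r$. ∎

For such a law, matching exhaustive search on any fixed interval $(0,\alpha_0]$ forces $\limsup G\le1$ as $r\to\infty$.

## VI. CONCLUSIONS AND FUTURE WORK

For independent cells with static positive amplitudes in Gaussian noise, a monotone detection specification requires a mean energy of at least $C(\kappa)r$ in an empty cell. The oracle bound $pG\le1$ then improves to $pG+(1-p)C(\kappa)\le1$. Under the conditions of Theorem 3, this is the best bound that holds for all amplitude laws.

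Several questions remain open. Our sharpness result chooses the amplitude law and uses many stages. We have not found the exact frontier for a fixed law at finite SNR, or for two-stage policies. When no false alarm rates are exempted, we have also not found the best gain for specifications with $C(\kappa)<1\le p\bar\kappa+(1-p)C(\kappa)$. Finally, Lemma 2 relies on a likelihood ratio with continuous paths, so photon-counting and Swerling models would need a different argument.

## APPENDIX

We prove Lemma 2.

### A. Reduction to a Stopping Time

Choose the cell $i$ uniformly. As is common in converse arguments, we reveal the other cells. Let $\mathcal G$ be generated by $i$, the contents of the other cells, the random seeds, and a supply of independent Gaussian variables. Its law does not depend on $\xi_i$.

Let $X_t=\xi_it+W_t$, where $W$ is an independent standard Brownian motion. Let $\mathcal F_t$ be generated by $\mathcal G$ and by $X$ up to time $t$. Put $S_n=\sum_{m\le n}h_{m,i}^2$. When $h_{n,i}\ne0$, generate the $n$th measurement as
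$$y_n=\sum_{l\ne i}h_{n,l}\,\xi_l+\frac{X_{S_n}-X_{S_{n-1}}}{h_{n,i}}.$$
When $h_{n,i}=0$, replace the last term by an unused Gaussian variable from $\mathcal G$.

Inductively, $S_n$ is $\mathcal F_{S_{n-1}}$-measurable and $S_n\ge S_{n-1}$, so $S_n$ is a stopping time. By the strong Markov property of $W$, the measurements have the law prescribed by (1). Thus $\Lambda=\Lambda(i)\le Qr$ is a bounded stopping time, and the label $d\in\{0,1\}$ assigned to cell $i$ is $\mathcal F_\Lambda$-measurable.

The likelihood ratio of $P_1$ to $P_0$ on $\mathcal F_t$ is $L_t=L(t,X_t)$, with $L_0=1$. It is a positive continuous $P_0$-martingale. Continuity at zero follows from backward martingale convergence and Blumenthal's zero–one law.

For a bounded stopping time $\tau$ and $k>0$, define
$$H_\tau(k)=E_0(L_\tau-k)^+.$$
Every detector satisfies
$$E_1d-kE_0d=E_0[d(L_\Lambda-k)]\le H_\Lambda(k).$$
Since $L(t,\cdot)$ is increasing, the right side of (9) equals $H_t(k)$. Therefore
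$$(t,x)\in D\quad\Longrightarrow\quad H_t(k)\le H_\Lambda(k)\ \text{ for }k=L(t,x). \tag{29}$$

### B. Monotonicity of the Volatility

For $t>0$, the map $L(t,\cdot)$ is a smooth increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $x(t,k)$ be its inverse, and put
$$m_l=\int\theta^le^{\theta x(t,k)-\theta^2t/2}\,\pi(d\theta),\qquad\sigma(t,k)=m_1>0.$$
These integrals are finite for $t>0$. By Itô's formula, $d\langle L\rangle_t=\sigma(t,L_t)^2dt$.

Differentiating $L(t,x(t,k))=k$ gives $\partial_tx=m_2/(2m_1)$. Hence
$$\partial_t\sigma(t,k)=\frac{m_2^2-m_1m_3}{2m_1}\le0, \tag{30}$$
by the Cauchy–Schwarz inequality and the positivity of $\theta$. This is the version, for a point null, of [10, Cor. 3.8].

### C. Comparison at Each Level

Let $\ell_t^k$ be the local time of the martingale $L$ at level $k$. We use two standard facts [15, Ch. VI, Sec. 1].

First, for every bounded stopping time $\tau$,
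$$E_0\ell_\tau^k=2[H_\tau(k)-(1-k)^+]. \tag{31}$$
This follows from Tanaka's formula by localization, since $L$ stopped at $\tau$ is uniformly integrable.

Second, almost surely, for all nonnegative Borel functions $f$,
$$\int_0^\infty f(t,L_t)\,d\langle L\rangle_t=\int_0^\infty\!\!\int_0^\infty f(t,k)\,d\ell_t^k\,dk. \tag{32}$$

Fix $k>0$. The function $t\mapsto H_t(k)$ is continuous and nondecreasing. It tends to $1$, because $H_t(k)\ge\beta_t(\alpha)-k\alpha$ and $\beta_t(\alpha)\to1$ for every $\alpha>0$. Also $H_0(k)\le H_\Lambda(k)<1$. Consequently
$$T(k)=\max\{t\ge0:H_t(k)\le H_\Lambda(k)\}$$
is finite, and $H_{T(k)}(k)=H_\Lambda(k)$. By (31),
$$E_0\ell_{T(k)}^k=E_0\ell_\Lambda^k.$$

Suppose $T(k)>0$. By (30), $\sigma(t,k)^{-2}$ is nondecreasing in $t$. Thus on every path, whether $\Lambda\ge T(k)$ or $\Lambda<T(k)$,
$$\int_0^\Lambda\frac{d\ell_t^k}{\sigma(t,k)^2}-\int_0^{T(k)}\frac{d\ell_t^k}{\sigma(t,k)^2}\ \ge\ \frac{\ell_\Lambda^k-\ell_{T(k)}^k}{\sigma(T(k),k)^2}.$$
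All terms are integrable, since $\sigma(\cdot,k)^{-2}$ is bounded on bounded time intervals. The right side has mean zero. Hence
$$E_0\int_0^\Lambda\frac{d\ell_t^k}{\sigma(t,k)^2}\ \ge\ E_0\int_0^{T(k)}\frac{d\ell_t^k}{\sigma(t,k)^2}. \tag{33}$$
This inequality also holds, trivially, when $T(k)=0$.

Multiply (33) by $k^j$, where $j\in\{0,1\}$, integrate over $k$, and apply (32). The result is
$$\int_0^\infty E_0[L_t^j;\ t<\Lambda]\,dt\ \ge\ \int_0^\infty E_0[L_t^j;\ t\le T(L_t)]\,dt.$$
Both events belong to $\mathcal F_t$, on which $P_j$ has density $L_t^j$ with respect to $P_0$. The left side is therefore $E_j\Lambda$. By (29), the right side is at least $\int_0^\infty P_j\{(t,X_t)\in D\}\,dt$. This proves (10). ∎
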